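# Positivity as a convergence criterion for the moment dynamics of spiking neuron networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of the membrane potential in a noisy integrate-and-fire network obey an exact hierarchy, which must be closed by a rule for the firing rate. We prove that *every* closure that keeps the rate nonnegative, and the first $n$ moments realizable by a distribution below threshold, reproduces the spike count of the nonlinear Fokker–Planck equation with error $O(n^{-3})$. The closure need not be consistent, continuous or causal. The result covers one population with a smooth drift having bounded derivatives, bounded inputs, nondegenerate noise, and coupling of any sign and strength. It holds on finite time intervals where the exact rate stays bounded, for initial densities with a Gaussian tail and mass $O(h^2)$ within distance $h$ of threshold. Already for uncoupled leaky neurons, no method that sees only $n$ initial moments has a better worst-case exponent. For leaky neurons, positivity is also necessary for convergence, and realizable fixed points give the gain function with exponentially small error. An explicit realizable closure is given for drifts bounded below.

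---

A large population of noisy integrate-and-fire (IF) neurons is described by a Fokker–Planck (FP) equation whose coefficients depend on its own boundary flux, the firing rate [1,2]. One would like to replace this equation by a few ordinary differential equations. The reduction is exact for quadratic neurons with deterministic, Lorentzian-distributed currents [3]. With Gaussian noise one usually truncates an expansion in eigenfunctions [4] or in another basis [5].

Vinci, Benzi and Mattia [6] take the moments of the membrane potential as variables. For leaky neurons these obey a triangular hierarchy whose only missing ingredient is the firing rate. They obtain the rate from the slowest eigenmodes and find good numerical agreement, even in oscillating networks. They also point out the underlying difficulty: no general criterion tells which closures can be trusted.

The closest rigorous results concern linear FP equations. Bal, Ma, Zhang and Zhang [7] prove convergence on the torus, for nearly constant diffusion, of closures that are consistent and Lipschitz uniformly in the order. They recall that an earlier analysis of one closure on $\mathbb R^d$ assumed positivity and growth bounds for the computed moments. The idea that positivity can determine an unknown boundary flux comes from moment bounds for exit problems [8,9]. These bounds converge on bounded domains [10], and algebraic rates are known [11]. In none of these works does the unknown flux feed back into the drift and the noise. In a network it does, and this feedback can make the rate blow up [2].

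In this Letter we show that positivity is the missing criterion for an IF population, on finite time intervals where the exact rate is bounded and under the assumptions (A1)–(A3) below. It forces all closures of order $n$ to give the same spike count up to $O(n^{-3})$, and this exponent is sharp. No spectral information is used.

*Population density and its moments —* Each neuron follows $dV=[F(V)+\mu]dt+\sigma dW$. It spikes at $v_{\rm thr}$ and is immediately reset to $v_{\rm res}<v_{\rm thr}$. We use the distance from threshold, $x=v_{\rm thr}-v\ge0$, and put
$$L=v_{\rm thr}-v_{\rm res},\qquad B(x)=-F(v_{\rm thr}-x),\qquad D=\sigma^2/2 .$$
The FP equation is
$$\partial_tp=D\,\partial_x^2p-\partial_x[(B-\mu)p]+\nu\,\delta(x-L),\qquad p(0,t)=0,\qquad \nu=D\,\partial_xp(0,t).$$
With $K$ synapses of efficacy $J$ per neuron, the inputs are
$$\mu=\mu_{\rm ext}(t)+a\nu,\qquad D=D_{\rm ext}(t)+b\nu, \tag{1}$$
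where $a=KJ$ and $b=KJ^2/2$. Write $\langle f|p\rangle=\int f\,dp$ and $[f]=f(L)-f(0)$. Testing with a polynomial $f$ gives the moment hierarchy
$$\frac{d}{dt}\langle f|p_t\rangle=\langle Df''+(B-\mu)f'\,|\,p_t\rangle+[f]\,\nu . \tag{2}$$
We always read Eq. (2) in integrated form. Its first $n$ equations correspond to $f\in\mathcal P_n$, the polynomials of degree at most $n$. Our assumptions are the following.

**(A1)** $F$ is smooth on $(-\infty,v_{\rm thr}]$, and each derivative of positive order is bounded. The external inputs are measurable, $\mu_{\rm ext}$ is bounded, and $0<D_-\le D_{\rm ext}\le D_+$. The couplings $a\in\mathbb R$ and $b\ge0$ are arbitrary.

**(A2)** The initial density satisfies $p_0([0,h])\le Ah^2$ for $h>0$, and $\langle x^k|p_0\rangle\le(A\sqrt k)^k$ for $k\ge1$.

**(A3)** On $[0,T_1]$ there is a solution with $0\le\nu\le\bar\nu$. Here a solution is a family of probability densities, with each moment bounded in time, that satisfies Eqs. (1) and (2) for all polynomials. We fix $T<T_1$.

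Assumption (A1) includes the perfect and leaky models, and the exponential model with a finite threshold. For the existence of classical solutions in the leaky model with constant noise, see Ref. [12].

*Realizable moment dynamics —* We describe a closure only through the trajectory that it produces.

**Definition.** A *realizable trajectory of order $n$* on $[0,T']$ consists of an integrable rate $\tilde\nu\ge0$ and a measurable family of probability measures $\tilde p_t$ on $[0,\infty)$, with bounded $n$th moment. They satisfy Eq. (2) for $f\in\mathcal P_n$, with initial values $\langle f|p_0\rangle$ and with inputs
$$\tilde\mu=\mu_{\rm ext}+ay,\qquad \tilde D=D_{\rm ext}+by .$$
Normally $y=\tilde\nu$, and we then put $\tau_{\rm syn}=0$. We also allow a fast filter, $\tau_{\rm syn}\dot y=\tilde\nu-y$ with $y(0)=0$ and $0<\tau_{\rm syn}\le n^{-3}$.

No boundary condition is imposed, and no formula links $\tilde\nu$ to $\tilde p$. The measures may have atoms, even at threshold, and the rate may contain arbitrarily high bursts.

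**Theorem 1.** *Assume (A1)–(A3). There are $C$ and $n_0$ such that every realizable trajectory of order $n\ge n_0$ on $[0,T']$, with $T'\le T$, satisfies*
$$\sup_{t\le T'}\Big|\int_0^t(\tilde\nu-\nu)\,dt'\Big|\le Cn^{-3}. \tag{3}$$
*The constants depend only on $F,v_{\rm thr},v_{\rm res},a,b,T,T_1$ and the bounds in (A1)–(A3). Moreover, $\sup_{t\le T'}|\langle f|\tilde p_t-p_t\rangle|\le C_fn^{-3}$ for every Schwartz function $f$.*

In particular, a trajectory that is realizable at all orders is the FP solution.

The exponent has a simple origin. The first $n$ moments probe a voltage range of length $\sqrt n$. Near an endpoint of that range, polynomials of degree $n$ resolve the distance
$$\varepsilon=\sqrt n/n^2=n^{-3/2}.$$
A layer of this width next to an absorbing barrier contains a mass $\varepsilon^2=n^{-3}$. We must show that positivity creates such a barrier, and that feedback does not amplify the unresolved mass.

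The proof occupies the next four sections. Throughout, $n$ is large and constants are independent of $n$ and of the trajectory.

*The clock of the noise —* To remove the feedback from the diffusion coefficient, we give each system its own clock, $s=\int_0^tD$ or $s=\int_0^t\tilde D$. A related change of time is used in Ref. [13] to study blow-up.

For the exact solution, let $t(s)$ be the physical time, and put
$$S(s)=\int_0^{t(s)}\nu,\qquad M(s)=\int_0^{t(s)}\mu .$$
These three functions are Lipschitz. Define $\tilde t,\tilde S,\tilde M$ in the same way, and put $\tilde Y(s)=\int_0^{\tilde t(s)}y$. Until the end of the proof, measures are indexed by the clock, and $\langle f\rangle=\langle f|\tilde p\rangle$. The hierarchy becomes
$$d\langle f\rangle=\langle f''\rangle\,ds+\langle Bf'\rangle\,d\tilde t-\langle f'\rangle\,d\tilde M+[f]\,d\tilde S,\qquad f\in\mathcal P_n. \tag{4}$$

Let $s_1$ be the first clock time at which $\tilde t=T'$ or $t=T_1$. Then $s_1\le(D_++b\bar\nu)T_1$. Define
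$$E(s)=\varepsilon^2+\sup_{u\le s}|\tilde S(u)-S(u)| .$$
This error controls the inputs:
$$|\tilde Y-S|+|\tilde t-t|+|\tilde M-M|\le CE. \tag{5}$$

To prove Eq. (5), note that $\tilde S-\tilde Y=\tau_{\rm syn}y\ge0$. Suppose $\tau_{\rm syn}>0$ and put $y_0=\bar\nu D_+/D_-$. While $y>y_0$,
$$\frac{d\tilde Y}{ds}\ge\frac{y_0}{D_++by_0}=\frac{\bar\nu}{D_-+b\bar\nu}\ge\frac{dS}{ds}.$$
Integrating from the last time at which $y\le y_0$ gives $\tilde S-\tilde Y\le\tau_{\rm syn}y_0+2E$. This bounds $\tilde Y-S$, with or without the filter. The other two bounds follow from
$$\int_{t(s)}^{\tilde t(s)}D_{\rm ext}=b(S-\tilde Y),\qquad \tilde M-M=\int_{t(s)}^{\tilde t(s)}\mu_{\rm ext}+a(\tilde Y-S).$$

We now work on the largest interval $[0,s_*]\subset[0,s_1]$ on which $E\le\varepsilon^{3/2}$. Put $\rho=s+\tilde S+\tilde Y$. The variations of $t,S,M,\tilde t,\tilde S,\tilde M$ are all dominated by $C\,d\rho$. By Eq. (5),
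$$\rho(s)-\rho(u)\le C(s-u+\varepsilon^{3/2}),\qquad u\le s .$$
Integration over level sets then gives $\int_0^sg\,d\rho\le C\int_0^sg\,du+C\varepsilon^{3/2}g(s)$ for every nondecreasing $g\ge0$.

Given a final time $s$ and a width $h\in[\varepsilon,1]$, write
$$H=H(u)=(h^2+s-u)^{1/2}.$$
For $\gamma\ge1$ we obtain
$$\int_0^se^{-\gamma(s-u)}\frac{d\rho}{H}\le C(\gamma^{-1/2}+\varepsilon^{1/2}). \tag{6}$$
In particular, $\int_0^sH^{-1}d\rho\le C$.

Equation (6) yields a Gronwall inequality. If $g\ge0$ is bounded and nondecreasing, then
$$g(s)\le\alpha+C\sup_{s'\le s,\ \varepsilon\le h\le1}\int_0^{s'}\frac{g(u)\,d\rho(u)}{(h^2+s'-u)^{1/2}}\ \text{ for all }s\le s_*\quad\Longrightarrow\quad g\le C'\alpha. \tag{7}$$
Indeed, $g_\gamma=\sup_s e^{-\gamma s}g(s)$ obeys $g_\gamma\le\alpha+C(\gamma^{-1/2}+\varepsilon^{1/2})g_\gamma$. It suffices to choose $\gamma$ large, and then $n$ large.

We also need a bound on the tail. Let $Z=\langle x^n\rangle+n^{n/2}$. Hölder's inequality gives $n\langle x^{n-2}\rangle\le Z$ and $\langle x^{n-1}\rangle\le Z$. Also $L^n\le Z$ and $|B|\le C(1+x)$. Equation (4) therefore gives $dZ\le CnZ\,d\rho$, and by (A2),
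$$\langle x^n\rangle\le(C_1\sqrt n)^n. \tag{8}$$
We take $C_1\ge1$ and put $\ell=8C_1\sqrt n$.

*What $n$ moments resolve —* For a scale $h\in[\varepsilon,C]$, write $f=O_h(\alpha)$ if
$$|f^{(j)}(x)|\le C_{jm}\,\alpha\,h^{-j}(1+|x|/h)^{-m}\qquad\text{for all }j,m\ge0 .$$
The bound is meant on $x\ge0$ unless stated otherwise. It implies $f'=O_h(\alpha/h)$ and $Bf=O_h(\alpha)$.

Let $h_0=\kappa\varepsilon\le1$, where the large constant $\kappa$ will be fixed in Lemma 2. Suppose that a probability measure $q$ obeys the tail bound (8) and, for some $\Lambda\ge1$,
$$q([0,h])\le\Lambda h^2\qquad\text{for all }h\ge h_0. \tag{9}$$
Summing over dyadic intervals gives
$$\langle(1+x/h)^{-3}|q\rangle\le C\Lambda h^2,\qquad h\ge h_0. \tag{10}$$

**Lemma 1.** *For $\kappa$ large there is a continuous linear map $\Pi:C^2[0,\ell]\to\mathcal P_n$ with the following property. If $f=O_h(1)$ with $h_0\le h\le C$, and $q$ is as above, then $R=\Pi f-f$ satisfies*
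$$\big\langle\,|R|+h(1+x)|R'|+h^2|R''|\ \big|\,q\big\rangle\le C\Lambda\frac{\varepsilon^4}{h^2},\qquad |[R]|\le C\varepsilon^4 .$$
*The constant does not depend on $\kappa$.*

*Proof.* We use a localized form of Jackson's construction [14]. Let $\eta$ be an even Schwartz function whose Fourier transform equals $1$ near $0$ and vanishes outside $[-\frac12,\frac12]$. Put $x=\ell\sin^2(\varphi/2)$ and $G(\varphi)=g(x)$, and define
$$\mathcal Jg(x)=\int\eta(z)\,G(\varphi-z/n)\,dz .$$
This is an even trigonometric polynomial, and hence a polynomial in $x$, of degree at most $n/2$.

Let $g=O_h(1)$ and $\xi=(\ell/h)^{1/2}\sin(\varphi/2)$. Since $G=g(h\xi^2)$, the chain rule gives
$$|G^{(8)}|\le C(\ell/h)^4(1+\xi^2)^{-6}.$$
A shift of $\varphi$ by $z/n$ changes $\xi$ by at most $C|z|$, because $\ell/n^2\le Ch$. All moments of $\eta$ of positive order vanish, so Taylor's formula gives
$$|\mathcal Jg-g|\le C(\varepsilon/h)^4(1+x/h)^{-6}\qquad\text{on }[0,\ell].$$

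Let $\Pi_0f$ have second derivative $\mathcal J(f'')$, and the same value and slope as $f$ at $x=\ell$. Integrating from $\ell$, we find on $[0,\ell]$ that
$$|(\Pi_0f-f)^{(j)}|\le C(\varepsilon/h)^4h^{-j}(1+x/h)^{-4},\qquad j=0,1,2. \tag{11}$$

Next we correct the value at threshold. Let $Q=\Pi_0e^{-x/h_0}$. For large $\kappa$, Eq. (11) gives $Q(0)\ge\frac12$, and $|Q^{(j)}|\le Ch_0^{-j}(1+x/h_0)^{-4}$ on $[0,\ell]$ for $j\le2$. Define
$$\Pi f=\Pi_0f+(f-\Pi_0f)(0)\,Q/Q(0).$$
Then $R(0)=0$ and $|R(L)|\le C\varepsilon^4$. By Eq. (10), the interval $[0,\ell]$ contributes to the average at most
$$C\Lambda(\varepsilon/h)^4\big\{h^2+(h/h_0)^2h_0^2\big\}\le C\Lambda\varepsilon^4/h^2 .$$

For $x>\ell$ we use Chebyshev's inequality [14]: a polynomial of degree at most $d$ that is bounded by $1$ on $[0,\ell]$ is bounded by $(4x/\ell)^d$ beyond $\ell$. By Eq. (8), this region contributes at most
$$C\ell\varepsilon^{-2}\langle(4x/\ell)^n|q\rangle\le C\ell\varepsilon^{-2}2^{-n}\le C\varepsilon^4. \qquad\blacksquare$$

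Let $\Lambda(s)$ be the least $\Lambda\ge\max(1,A)$ for which all $\tilde p_u$ with $u\le s$ satisfy Eq. (9). It is finite because $h_0>0$.

Take $h\in[h_0,1]$ and a test function $\psi_u(x)$, Lipschitz in $u$, with $\psi=O_H(1)$ and $\partial_u\psi=O_H(H^{-2})$. Applying Eq. (4) to $\Pi\psi_u$ gives
$$\begin{aligned}\langle\psi_s|\tilde p_s\rangle-\langle\psi_0|p_0\rangle={}&\int_0^s\Big\{\langle\partial_u\psi+\psi''\rangle\,du+\langle B\psi'\rangle\,d\tilde t-\langle\psi'\rangle\,d\tilde M+[\psi]\,d\tilde S\Big\}\\&+O\big(\Lambda(s)\,\varepsilon^4/h^2\big).\end{aligned} \tag{12}$$
Indeed, Lemma 1 bounds the error by $C\Lambda(s)\varepsilon^4\big(h^{-2}+\int H^{-4}du+\int H^{-3}d\rho\big)$, and Eq. (6) applies.

*Emergence of the absorbing barrier —* The error in Eq. (12) depends on the mass near threshold, which is still unknown. We now use the sign of the rate to bound this mass by a small multiple of itself.

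**Lemma 2.** *For a suitable fixed $\kappa$, one has $\Lambda(s_*)\le C$.*

*Proof.* For $h\in[h_0,1]$, take a heat dipole placed just beyond threshold:
$$\psi_u(x)=h^2\,\frac{x+h}{H^3}\exp\Big(-\frac{(x+h)^2}{4H^2}\Big).$$
It is positive on $x\ge0$, it solves $\partial_u\psi+\psi''=0$, and it is $O_H(h^2/H^2)$. Its final value is at least $e^{-1}$ on $[0,h]$.

By (A2) and Eq. (10),
$$\langle\psi_0|p_0\rangle\le Ch^2,\qquad \langle|B\psi'|+|\psi'|\rangle\le C\Lambda(u)\,h^2/H .$$
Since $\psi(0)>0$, we have $[\psi]\le\psi(L)\le Ch^2$. As $d\tilde S\ge0$, the firing term in Eq. (12) is at most $Ch^2$. Hence
$$h^{-2}\tilde p_s([0,h])\le C+C\int_0^s\Lambda(u)\frac{d\rho}{H}+C\kappa^{-4}\Lambda(s).$$
For $h>1$ the left side is at most $1$.

The constants here do not depend on $\kappa$. Fix $\kappa$ so that $C\kappa^{-4}\le\frac12$, take the supremum over widths and earlier times, and apply Eq. (7). ∎

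The exact solution satisfies Eq. (4) without tildes. Equations (8) and (12) and Lemma 2 therefore also hold for it, on its whole interval of definition.

*Error of the spike count —* Extend $B$ to $\mathbb R$ with bounded derivatives of positive order, and put
$$\beta(x,u)=B(x)\frac{dt}{du}-\frac{dM}{du}.$$
Let $X$ solve $dX=\beta\,du+\sqrt2\,dW$ on the whole line, without threshold or reset. Define $\mathcal U_{u,r}g(x)=\mathbb E[g(X_r)\,|\,X_u=x]$. For almost every $u$, this function solves
$$\partial_u\psi+\psi''+\beta\psi'=0. \tag{13}$$

**Lemma 3.** *If $g=O_h(1)$ on $\mathbb R$, then $\mathcal U_{u,r}g=O_{h'}(1)$ on $\mathbb R$, where $h'=(h^2+r-u)^{1/2}$.*

*Proof.* Gronwall's inequality gives $|x|\le C(|X_r|+r-u+\sup_{u\le\lambda\le r}|W_\lambda-W_u|)$. Consequently
$$\mathbb E\,(1+|X_r|/h')^{-m}\le C_m(1+|x|/h')^{-m}. \tag{14}$$
The derivatives of $X_r$ with respect to $x$ are bounded by deterministic constants. If $r-u\le h^2$, we differentiate under the expectation and use Eq. (14).

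If $r-u>h^2$, we use the Girsanov argument behind Bismut's formula [15]. The path $X^z_\lambda=X_\lambda+z(r-\lambda)/(r-u)$ starts at $x+z$ and ends at $X_r$. Thus
$$\mathcal U_{u,r}g(x+z)=\mathbb E\Big[g(X_r)\exp\Big(\int_u^r\vartheta\,dW-\frac12\int_u^r\vartheta^2d\lambda\Big)\Big],$$
where $\sqrt2\,\vartheta=z/(r-u)+\beta(X^z_\lambda,\lambda)-\beta(X_\lambda,\lambda)$.

At $z=0$, $\vartheta$ vanishes, its first $z$-derivative is $O(1/(r-u))$, and its higher derivatives are bounded. The $j$th derivative of the exponential therefore has $L^2$ norm $O((r-u)^{-j/2})$. The Cauchy–Schwarz inequality and Eq. (14) finish the proof. ∎

*Proof of Theorem 1.* Let $\psi=O_H(1)$ solve Eq. (13), with $h\in[h_0,1]$. Subtracting the two versions of Eq. (12) gives
$$\langle\psi_s|\tilde p_s-p_s\rangle-\int_0^s[\psi]\,d(\tilde S-S)=\int_0^s\langle B\psi'\rangle\,d(\tilde t-t)-\int_0^s\langle\psi'\rangle\,d(\tilde M-M)+O(\varepsilon^2).$$

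The feedback errors $\tilde t-t$ and $\tilde M-M$ are uniformly small, but their variations need not be. We therefore integrate by parts, using the hierarchy a second time.

Let $\chi$ be $B\psi'$ or $\psi'$, so that $\chi=O_H(H^{-1})$ and $\partial_u\chi=O_H(H^{-3})$. Put $g(u)=\langle\Pi\chi_u|\tilde p_u\rangle$. Lemmas 1 and 2 and Eq. (10) give
$$|g-\langle\chi\rangle|\le C\varepsilon^2/H,\qquad |g|\le CH .$$
By Eq. (4), $g$ is absolutely continuous and
$$dg=\langle\Pi\partial_u\chi+(\Pi\chi)''\rangle\,du+\langle B(\Pi\chi)'\rangle\,d\tilde t-\langle(\Pi\chi)'\rangle\,d\tilde M+[\Pi\chi]\,d\tilde S .$$
The same estimates bound the four coefficients by $C/H$, $C$, $C$ and $C/H$. Hence $|dg|\le CH^{-1}d\rho$.

Replacing $\langle\chi\rangle$ by $g$ costs $O(\varepsilon^2)$, by Eq. (6). Integration by parts and Eq. (5) then yield
$$\Big|\langle\psi_s|\tilde p_s-p_s\rangle-\int_0^s[\psi]\,d(\tilde S-S)\Big|\le C\varepsilon^2+ChE(s)+C\int_0^sE\,\frac{d\rho}{H}. \tag{15}$$

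To isolate the spike count, we use a smoothed version of the integral equation for first-passage times [16]. Take $h=h_0$ and
$$\Psi_u(x)=\operatorname{erfc}\frac{x}{2H(u)},\qquad \psi_u=\Psi_u+\int_u^s\mathcal U_{u,r}\big(\beta(\cdot,r)\Psi_r'\big)\,dr .$$
Since $\partial_u\Psi+\Psi''=0$, the function $\psi$ solves Eq. (13). On the whole line, $\beta\Psi'_r=O_{H(r)}(1/H(r))$. Lemma 3 and the bound $\int_u^sdr/H(r)\le2H(u)$ give
$$\psi=\Psi+O_H(H).$$
In particular $\psi=O_H(1)$ on $x\ge0$.

Because $\Psi''(0)=0$, Eq. (13) gives $|\partial_u\psi(0)|\le C/H$. It also gives $|\partial_u\psi(L)|\le C$. Therefore
$$\int_0^s[\psi]\,d(\tilde S-S)=[\psi_s]\,(\tilde S-S)(s)+O\Big(\int_0^sE\,\frac{du}{H}\Big),$$
where $[\psi_s]=\operatorname{erfc}(L/2h_0)-1\le-\frac12$. By Lemma 2 and Eq. (10), both $\langle\psi_s|\tilde p_s\rangle$ and $\langle\psi_s|p_s\rangle$ are $O(\varepsilon^2)$. Equation (15) becomes
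$$|\tilde S-S|(s)\le C\varepsilon^2+C\varepsilon E(s)+C\int_0^sE\,\frac{d\rho}{H}.$$

We take the supremum over earlier times, absorb the middle term and apply Eq. (7). This gives $E\le C\varepsilon^2$ on $[0,s_*]$. For large $n$ the bound is smaller than $\varepsilon^{3/2}$, so $s_*=s_1$ by continuity.

By Eq. (5), $t(s_1)\le T+C\varepsilon^2<T_1$. Thus $\tilde t(s_1)=T'$, and the whole trajectory is covered. Returning to equal physical times changes the exact count by at most $\bar\nu|\tilde t-t|\le C\varepsilon^2$. This proves Eq. (3).

For a Schwartz function $f$, use Eq. (15) with $h=1$ and $\psi_u=\mathcal U_{u,s}f$. Integrating the firing term by parts gives $|\langle f|\tilde p_s-p_s\rangle|\le C_f\varepsilon^2$. By Eq. (12), $\langle f|p_s\rangle$ differs from a Lipschitz function by $O(\varepsilon^4)$. The return to physical time again costs $O(\varepsilon^2)$. ∎

*Networks of leaky neurons —* Take $F(v)=-v$, with time in units of the membrane constant, and put $x_0=v_{\rm thr}-\mu$. The moments $m_k=\langle x^k|p\rangle$ obey
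$$\dot m_k=-km_k+kx_0m_{k-1}+k(k-1)Dm_{k-2}+L^k\nu,\qquad k\ge1, \tag{16}$$
with $m_0=1$. This is the hierarchy of Ref. [6], centered at threshold. Any proposed rate determines all the moments through Eqs. (1) and (16).

Realizability can now be read from the Hankel matrices
$$(m_{i+j})_{0\le i,j\le d},\qquad (m_{i+j+1})_{0\le i,j\le d}. \tag{17}$$
If both are positive definite, Gauss quadrature represents $m_0,\dots,m_{2d+1}$ by $d+1$ positive atoms in $(0,\infty)$, which depend continuously on the moments [17].

**Corollary 2.** *Assume (A1)–(A3) and $F(v)=-v$. Let $\nu_1,\nu_2,\dots$ be nonnegative integrable functions on $[0,T]$, such as the outputs of a sequence of closures. Use each of them in Eqs. (1) and (16), starting from the moments of $p_0$. The following are equivalent.*

*(i) The counts $\int_0^t\nu_j$ converge uniformly to $\int_0^t\nu$.*

*(ii) For each $d$, the matrices (17) are positive definite throughout $[0,T]$ for all large $j$.*

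*Proof.* Under (ii), Theorem 1 bounds the upper limit of the error by $C(2d+1)^{-3}$ for every large $d$. This gives (i).

Under (i), solve Eq. (16) by variation of constants. Each moment is then an integral of lower moments against $dt$ and $\nu_jdt$. The counts are monotone and converge uniformly, so by induction every moment converges uniformly. The limiting matrices are continuous in time, and they are positive definite because $p_t$ is a density. This gives (ii). ∎

At a fixed point, positivity is much more restrictive. Let $\Phi(\mu,D)$ be the gain function. It normalizes the stationary density
$$\phi_0(x)=\frac{\Phi}{D}\,e^{-(x-x_0)^2/2D}\int_0^{\min(x,L)}e^{(z-x_0)^2/2D}dz. \tag{18}$$

**Theorem 3.** *Let $F(v)=-v$, and let the total input $(\mu,D)$, feedback included, lie in a fixed compact subset of $\mathbb R\times(0,\infty)$. Suppose that a rate $\tilde\nu\ge0$ and the moments of a probability measure $q$ on $[0,\infty)$ form a fixed point of the first $n$ equations (16). Then, for large $n$,*
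$$|\tilde\nu-\Phi(\mu,D)|\le Ce^{-cn},$$
*where $C,c>0$ depend only on the compact set, $v_{\rm thr}$ and $v_{\rm res}$.*

*Proof.* The first two equations read $m_1=x_0+L\tilde\nu$ and $m_2=x_0m_1+D+L^2\tilde\nu/2$. Since $m_2\ge m_1^2$, the rate is bounded. With $z=m_n^{1/n}$, the last equation and Hölder's inequality give
$$1\le C/z+Cn/z^2+C(L/z)^n .$$
Hence Eq. (8) holds. Enlarge $C_1$ so that it also bounds the absolute moments of the Gaussian $\mathcal G$ with mean $x_0$ and variance $D$.

Let $Q(x)=\mathsf T_n(1-2x/\ell)$, where $\mathsf T_n$ is the Chebyshev polynomial and $\ell=8C_1\sqrt n$. The integrals of $|Q|$ over $x\ge0$ against $q$ and $\mathcal G$ are at most $2$.

On $x<0$ the polynomial $Q$ is positive. For $x\le-\theta\ell$ it is at least $\frac12(1+2\sqrt\theta)^n$, and this half-line has Gaussian mass at least $ce^{-C\theta^2n}$. A small fixed $\theta>0$ therefore gives $\Gamma:=\langle Q|\mathcal G\rangle\ge e^{cn}$.

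The Hermite polynomials of $\mathcal G$ diagonalize $D\partial_x^2+(x_0-x)\partial_x$, with eigenvalues $0,-1,-2,\dots$. Since $Q/\Gamma-1$ has zero Gaussian mean, some $f\in\mathcal P_n$ solves
$$Df''+(x_0-x)f'=Q/\Gamma-1 .$$
Stationarity gives $[f]\tilde\nu=1+O(e^{-cn})$. The same argument applied to $\phi_0$ gives $[f]\Phi=1+O(e^{-cn})$. Dividing the two relations proves the claim. ∎

*A closed population dynamics —* By Theorem 1, designing a convergent closure only requires keeping the moments realizable. We do this by adapting the entropy closures of Levermore [18] and of Hauck and McClarren [19].

Let $\omega(x)=xe^{-x}$ and $P_+=\max(P,0)$. Close Eq. (2) by
$$\tilde p=\omega P_+,\qquad \tilde\nu=\tilde D\,P_+(0),\qquad n^{-3}\dot y=\tilde\nu-y, \tag{19}$$
where $P\in\mathcal P_n$ is chosen to match the current moments. This is a system of $n+1$ ordinary differential equations, started from the moments of $p_0$ and from $y=0$.

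**Theorem 4.** *Assume (A1)–(A3), and let $F$ be bounded below, as it is in the perfect, leaky and exponential models. For $n\ge n_0$, the closure (19) has a unique solution on $[0,T]$. This solution is realizable and satisfies Eq. (3).*

*Proof.* Let $\mathcal M$ be the open set of linear functionals $m$ on $\mathcal P_n$ with $m(f)>0$ for every nonzero $f$ that is nonnegative on $[0,\infty)$. It contains the moments of $p_0$.

For $m\in\mathcal M$, the convex function $P\mapsto\frac12\int\omega P_+^2-m(P)$ tends to $+\infty$ along every ray, so it has a minimizer. There $\omega P_+$ has the moments $m$, and the Hessian $f\mapsto\int_{P>0}\omega f^2$ is positive definite. Thus $P$ is unique and is a $C^1$ function of $m$. The Legendre transform $\mathcal E(m)=\frac12\int\omega P_+^2$ has gradient $P$.

The vector field is therefore locally Lipschitz. Its local solution keeps $m(1)=1$ and $y\ge0$, so it is realizable. As long as it exists within $[0,T]$, Theorem 1 gives $y\le n^3\int\tilde\nu\le Cn^3$. Hence $\tilde\mu$ and $\tilde D$ remain bounded.

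Put $g=P_+$. Since $\omega(0)=0$ and $\omega'(0)=1$, Eq. (2) and integration by parts give
$$\dot{\mathcal E}=\tilde D\Big\{-\int\omega g'^2+\frac12\int\omega''g^2-\frac12g(0)^2+g(0)P(L)\Big\}-\frac12\int\big(\omega(B-\tilde\mu)\big)'g^2 .$$
Now $\omega''\le\omega$, $\omega'=e^{-x}-\omega$, and $B$ is bounded above. With constants that may depend on $n$, it follows that
$$\dot{\mathcal E}\le-D_-\int\omega g'^2+C_n\Big(\mathcal E+g(L)^2+\int e^{-x}g^2\Big).$$
The last two terms in parentheses are at most $C\mathcal E+C(\mathcal E\int\omega g'^2)^{1/2}$. For $g(L)^2$ this is the trace inequality near $L$. For the integral it follows from $\int e^{-x}g^2=2\mathcal E-2\int\omega gg'$. Hence $\dot{\mathcal E}\le C_n\mathcal E$.

The functions $g\ge0$ with $\int\omega g=1$ and a given bound on $\int\omega g^2$ form a weakly compact subset of $L^2(\omega)$. The moments of the corresponding densities form a compact subset of $\mathcal M$. The solution stays in such a set, and therefore extends to time $T$. ∎

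*Optimality of the exponent —* The error $n^{-3}$ is already present in the information carried by $n$ moments.

**Theorem 5.** *Consider uncoupled leaky neurons with constant input. For all large $n$ there are two exact solutions, satisfying (A2) and (A3) with constants independent of $n$, whose initial densities have the same first $n$ moments as $\phi_0$. At a time of order $n^{-3}$, their spike counts differ by at least $cn^{-3}$, with $c>0$ independent of $n$.*

Any method that uses the initial density only through $n$ moments therefore errs by at least $cn^{-3}/2$ on one of the two solutions. Both are also realizable trajectories of order $n$ for the stationary solution. Thus Eq. (3) is sharp even for that fixed solution.

*Proof.* By Eq. (18), $c\,xe^{-C_0x^2}\le\phi_0\le Cxe^{-cx^2}$. Let $\|\cdot\|$ be the norm of $L^1(\phi_0)$. We first show that polynomials cannot concentrate at threshold:
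$$\int_0^h|P|\phi_0\le Ch^2n^3\|P\|,\qquad P\in\mathcal P_n,\quad h\le1. \tag{20}$$

Let $I_n=[0,(n/10C_0)^{1/2}]$. The Taylor polynomial of degree $2n$ of $e^{-C_0x^2}$ has error at most $(e/10)^{n+1}$ on $I_n$. It is therefore within a factor $2$ of that function there. Let $Q$ be its product with $P$, and let $\bar Q=\max_{I_n}|Q|$.

Markov's inequality [14] states that $|Q'|\le2(3n)^2\bar Q/|I_n|$ on $I_n$. Hence $|Q|\ge\bar Q/2$ on a subinterval of length $cn^{-3/2}$, and
$$\|P\|\ge c\int_{I_n}x|Q|\,dx\ge cn^{-3}\bar Q\ge cn^{-3}\max_{[0,1]}|P| .$$
This proves Eq. (20).

Let $N_t(x)$ be the expected number of spikes up to time $t\le1$ of a neuron started at $x$. Stationarity gives $\|N_t\|=\Phi t$. To produce a first spike, the martingale $\sqrt{2D}\int_0^re^{r'}dW$ must fall below $-x+Ct$ at some $r\le t$. The expected number of later spikes is at most $N_1(L)<\infty$. Hence $N_t(x)\le Ce^{-cx^2/t}$.

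For a large fixed $\lambda$, the interval $I=[0,\lambda\sqrt t]$ therefore carries at least nine tenths of $\|N_t\|$. Take $t=c_1n^{-3}$ with $c_1$ small. By Eq. (20), $I$ carries at most half of $\|P\|$ for every $P\in\mathcal P_n$. Consequently
$$\|N_t-P\|\ge\int_I(N_t-|P|)\phi_0+\int_{I^c}(|P|-N_t)\phi_0\ge\tfrac45\Phi t .$$

By the Hahn–Banach theorem there is a function $\zeta$ with $|\zeta|\le1$ such that
$$\langle\zeta P|\phi_0\rangle=0\ \text{ for all }P\in\mathcal P_n,\qquad \langle\zeta N_t|\phi_0\rangle\ge\tfrac45\Phi t .$$
Start the neurons from the densities $(1\pm\zeta)\phi_0$. By Itô's formula their laws satisfy Eq. (2). By linearity and positivity, their densities stay below $2\phi_0$ and their rates below $2\Phi$. This gives (A2) and (A3) uniformly in $n$. Their counts at time $t$ differ by at least $\frac85\Phi c_1n^{-3}$. ∎

*Discussion —* Under (A1)–(A3), the moment hierarchy and the two sign conditions $\tilde p\ge0$ and $\tilde\nu\ge0$ already contain the absorbing barrier, down to the distance $n^{-3/2}$. They fix the spike count of the coupled network up to the mass within that distance. A realizable closure only decides when this remaining mass fires. For leaky neurons, Corollary 2 turns the convergence of any family of closures with nonnegative rates into a property of their own output.

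The spectral closure of Ref. [6] integrates the exact hierarchy, so this test applies to it without any hypothesis on the completeness of the eigenmodes. If its rate is nonnegative and its first $n\ge n_0$ moments are realizable along a run, that run obeys Eq. (3). We have not proved that this closure always passes the test.

The estimates concern the integrated rate. They give an error $O(n^{-3}/\Delta)$ for the rate averaged over a window $\Delta$, but no pointwise bound. The constants have not been evaluated, and they depend on the time horizon and on the lower bound for the noise. Bounds uniform in time, and the behavior of realizable trajectories after the exact rate blows up, are not addressed here.
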